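# The Exact Approximability of Task Offloading in Mobile-Edge Computing with Inter-user Task Dependency

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the mobile-edge computing (MEC) model of Yan, Bi, Zhang and Tao, each wireless device (WD) executes a chain of tasks, and one *joint task* in the network needs the final outputs of other WDs. We allow any acyclic pattern of such dependencies, with at most $K$ joint tasks per WD, and ask how well the weighted sum of energy and completion times can be minimized. As in that model, channels are known in advance, each WD has its own channel and server core, and the server is faster than the WDs. Let $\rho_m=1/(1-e^{-1/m})$. We give a deterministic polynomial-time algorithm whose approximation ratio is arbitrarily close to $\rho_{K+1}$, for any number of WDs and any depth of dependency. If every WD that feeds another puts zero weight on its own completion time, the ratio improves to $\rho_K$. Using the recently announced Unique Games Theorem, we prove that both constants are optimal for every fixed $K\ge1$, unless P = NP.**

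## I. Introduction

Mobile-edge computing (MEC) lets a wireless device (WD) move computation to a server at its access point (AP), at the expense of transmission time and energy [1]. When tasks depend on one another, these decisions are coupled. For a single chain of tasks, [2] derived the *one-climb policy*, under which execution moves to the server at most once.

Yan, Bi, Zhang and Tao [3] introduced dependency across users. In their model, one joint task of one WD needs the final outputs of the other WDs, and the objective is the total energy-time cost (ETC). They proved that the one-climb policy remains optimal, and searched the one-climb decisions by enumeration and by Gibbs sampling. General task graphs have been treated by reinforcement learning [4], and by a heuristic that derives task deadlines from a relaxation [5]. The performance of these two methods was assessed by simulation.

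Worst-case guarantees are known in neighboring models. There are approximation schemes for offloading trees [6], and for chains and graphs with bounded cuts [7]. For arbitrary precedence graphs, the closest work concerns the discrete time-cost tradeoff problem. Skutella's threshold rounding [8] stretches time by $1/\mu$ and cost by $1/(1-\mu)$, and a random threshold balances the two at $e/(e-1)$. Hardness of the deadline version was shown in [9], [10].

An activity in [8]–[10] has a single duration, however. A WD receives data at several points of its chain, and an offloading decision delays these inputs by different amounts. This raises a question that, to our knowledge, has not been considered: *what does each additional joint task cost in approximability?* We answer it exactly. Let

$$\rho_m=\frac1{1-e^{-1/m}},$$

and consider acyclic networks with at most $K$ joint tasks per WD, under the system assumptions of [3]. Our contributions are the following.

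- We approximate the minimum total ETC within $(1+\varepsilon)\rho_{K+1}$, in time polynomial in the input length and $1/\varepsilon$. The algorithm converts random start times into deadlines through a truncated mean. A joint task can then violate a deadline in two ways, but the one-climb policy leaves only $K+1$ violations to consider per WD.
- We prove that beating $\rho_{K+1}$ by any constant is NP-hard, for every fixed $K\ge1$. The proof uses Khot's Unique Games Conjecture [11], proved in the preprint [12]. The construction places the joint tasks of a WD on widely separated time scales.
- The case in which a WD only supplies data, and gives no weight to its own delay, is singled out in [3]. When all supplying WDs are of this kind, we show in the same sense that the threshold is exactly $\rho_K$.

Section II gives the model. Section III presents the algorithm, and Section IV proves the lower bounds. Section V evaluates the thresholds, and Section VI concludes.

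## II. System Model and Problem Formulation

There are $J$ WDs and one AP. WD $j$ executes tasks $1,\dots,M_j$ in order. Task $i$ has workload $L_{i,j}\ge0$ and output size $O_{i,j}\ge0$. The raw data, of size $O_{0,j}$, is initially at the WD, and the final output must return there. We write $a_{i,j}=1$ for edge execution and $a_{i,j}=0$ for local execution, with $a_{0,j}=0$. As in [3], all channel gains are known, and each WD has an orthogonal channel of bandwidth $W$ and its own server core.

### A. Local Computing

At frequency $f_{i,j}\le f_{peak}$, a task takes time $\tau^l_{i,j}=L_{i,j}/f_{i,j}$ and energy $e^l_{i,j}=\kappa L_{i,j}f_{i,j}^2$.

### B. Edge Computing

Edge execution takes time $\tau^c_{i,j}=L_{i,j}/f_c$, where $f_c>f_{peak}$. Uploading the output of task $i-1$ at power $p_{i,j}\le P_{peak}$ takes time and energy

$$\tau^u_{i,j}=\frac{O_{i-1,j}}{W\log_2(1+p_{i,j}h_{i,j}/\sigma^2)},\qquad e^u_{i,j}=p_{i,j}\tau^u_{i,j}.$$

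Downloading it takes time $\tau^d_{i,j}=O_{i-1,j}/R^d_{i,j}$, where $R^d_{i,j}=W\log_2(1+P_0g_{i,j}/\sigma^2)$. Both energies are nonincreasing in the corresponding durations.

### C. Task Dependency Model

Task $i$ of WD $j$ needs the final outputs of a set $\mathcal P_{i,j}\subseteq\{1,\dots,j-1\}$ of WDs. It is a *joint task* if this set is nonempty. Each WD has at most $K\ge1$ joint tasks. A joint task may have any number of inputs, and a WD may feed any number of tasks. All exchanges pass through the AP.

A WD that feeds no task is *terminal*. It does not upload its final output, so we set $\tau^u_{M_j+1,j}=e^u_{M_j+1,j}=0$ for it.

We omit the index $j$ when it is clear. Put $\tau_0=0$, $\tau_i=(1-a_i)\tau_i^l+a_i\tau_i^c$, and

$$d_i=\tau_{i-1}+a_i(1-a_{i-1})\tau_i^u+(1-a_i)a_{i-1}\tau_i^d\quad(1\le i\le M),$$

$$d_{M+1}=\tau_M+(1-a_M)\tau^u_{M+1},\qquad d'=\tau_M+a_M\tau^d_{M+1}.$$

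The start times satisfy $S_0=0$ and, for $1\le i\le M$,

$$S_i=\max\Big\{S_{i-1}+d_i,\ \max_{l\in\mathcal P_i}\big[A_l+(1-a_i)O_{M_l,l}/R_i^d\big]\Big\}.\tag{1}$$

The final output is available at the AP at time $A_j=S_{M+1}=S_M+d_{M+1}$. The WD finishes at time $T_j=S_M+d'$.

### D. Problem Formulation

The energy of WD $j$ is

$$E_j=\sum_{i=1}^M\big[(1-a_i)e_i^l+a_i(1-a_{i-1})e_i^u\big]+(1-a_M)e^u_{M+1}.$$

For weights $0\le\beta_j^T<1$ and $\beta_j^E=1-\beta_j^T$, we consider

$$\text{(P1)}\qquad \eta^*=\inf_{\mathbf a,\mathbf p,\mathbf f}\ \sum_{j=1}^J\big(\beta_j^EE_j+\beta_j^TT_j\big).$$

All input numbers are rational. As in [3], terminal WDs have $\beta_j^T>0$. A WD with $\beta^T_j=0$ is a *helper*. A *helper network* is one in which every non-terminal WD is a helper. The two-user and multi-user problems of [3] are instances of (P1) with a single joint task in the whole network.

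## III. Offloading and Resource Allocation by Deadline Rounding

### A. A Relaxation over One-climb Plans

We first record the exchange argument of [3] in the form we need.

***Lemma 3.1:*** In (P1), we may assume that the offloaded tasks of each WD form a possibly empty interval, and that for a helper this interval is a suffix.

*Proof:* Offload every task between the first and last offloaded tasks. For a helper, offload every task after the first offloaded one. No transmission is added and $f_c>f_{peak}$, so no energy and no term of (1) increases. Neither does $d_{M+1}$. The term $d'$ changes only for helpers, where it has weight zero. ∎

Fix $0<\varepsilon\le1$ and a finite time grid. A *plan* of a WD consists of:

- decisions as in Lemma 3.1;
- feasible local execution times and upload times on the grid;
- scheduled grid times $S_0=0,S_1,\dots,S_{M+1}=A_j$ with $S_i\ge S_{i-1}+d_i$.

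Its cost is $\beta^E_jE_j+\beta^T_j(S_M+d')$.

Problem (P2) chooses a random plan for each WD so as to minimize the total expected cost. For each dependency $l\in\mathcal P_{i,j}$ separately, it requires a coupling of $A_l$ with $(a_{i,j},S_{i,j})$ under which

$$S_{i,j}\ge A_l+(1-a_{i,j})O_{M_l,l}/R^d_{i,j}\quad\text{almost surely}.\tag{2}$$

***Proposition 3.1:*** For a suitable grid, (P2) has value at most $(1+\varepsilon)\eta^*$. An optimal solution with polynomially many plans can be found in time polynomial in the input length and $1/\varepsilon$.

*Proof:* See Appendix A. ∎

***Remark 1:*** Suppose the undirected multigraph on the WDs with one edge per dependency is a forest, as in [3]. Sampling plans along the forest glues the couplings into one joint distribution. Every outcome is feasible for (P2), and the mean cost is optimal, so every outcome is optimal. This gives a $(1+\varepsilon)$-approximation, in line with the tree results of [6]. In general the couplings cannot be glued.

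### B. From Random Times to Deadlines

For $0<x<1$ and a finitely supported random variable $X\ge0$, define

$$\Phi_x(X)=\max\{t\ge0:\ \mathbb E\min(X,t)\ge xt\}.$$

Equality holds at the maximum, and $\Phi_x(X)\le\mathbb EX/x$. The next lemma bounds two different failures by a single probability $x$.

***Lemma 3.2:*** Let $X\le Y$ almost surely, $t'=\Phi_x(X)$ and $t=\Phi_x(Y)$. Then $t'\le t$ and

$$\Pr[\,Y-X>t-t'\ \text{ or }\ Y>t\,]\le x.$$

*Proof:* The definition gives $t'\le t$. The variable $Z=\min(Y,t)-\min(X,t')$ is nonnegative and has mean $x(t-t')$. If $Y>t$, then $Z\ge t-t'$. If $Y\le t$, then $Z\ge Y-X$. Thus $Z\ge t-t'$ on the stated event, and Markov's inequality settles the case $t>t'$.

If $t=t'$, then $Z=0$ almost surely, so the event reduces to $\{Y>t\}$. Its probability is the right derivative of $\mathbb E\min(Y,\cdot)$ at $t$. By maximality of $t$, this is less than $x$. ∎

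Fix $x$ and a WD. Let $k_1<\dots<k_r$ be its joint tasks; if it has none, put $r=1$ and $k_1=1$. Set $k_{r+1}=M+1$ and

$$t_s=\Phi_x(S_{k_s}),\qquad D_s=\sum_{k_s<i\le k_{s+1}}d_i.$$

Call an index $s\le r$ *locked* if $\Phi_x(A_l)+O_{M_l,l}/R^d_{k_s}>t_s$ for some $l\in\mathcal P_{k_s}$. At a locked index, the deadlines leave no time to download an input. For $s\le r$, define the events

$$\mathcal B_s=\{S_{k_{s+1}}-S_{k_s}>t_{s+1}-t_s\}\cup\{S_{k_{s+1}}>t_{s+1}\},$$

$$\mathcal C_s=\{s\text{ is locked and }a_{k_s}=0\}\cup\{S_{k_s}>t_s\}.$$

Each has probability at most $x$ by Lemma 3.2. For $\mathcal C_s$ with $s$ locked, apply the lemma to the coupling (2) of an input that locks $s$. For $s$ unlocked, apply it with $X=Y$.

Let $s'$ and $s''$ be the first and last locked indices, with $s'=s''=1$ if there are none. A plan of positive probability is *admissible* if it avoids the events listed for its WD in Table I.

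**Table I. Events excluded by admissibility**

| WD | Excluded events | Number |
|---|---|---|
| Neither terminal nor helper | $\mathcal C_{s'}$, $\mathcal C_{s''}$, and $\mathcal B_s$ for $s<s'$ or $s''\le s\le r$ | $\le r+1$ |
| Terminal | The same, without $\mathcal B_r$ | $\le r$ |
| Helper, no locked index | $\mathcal B_1,\dots,\mathcal B_r$ | $r$ |
| Helper, some locked index | $\mathcal C_{s'}$, and $\mathcal B_s$ for $s<s'$ | $\le r$ |

In the first row, the count is $r+1$ if $s'=s''$, and $r+2-(s''-s')$ otherwise.

***Proposition 3.2:*** Let every WD use the decisions and resource allocation of an admissible plan. Then the actual times, marked by a tilde, satisfy $\tilde A_j\le\Phi_x(A_j)$ for every non-terminal WD. For every WD that is not a helper,

$$\tilde T_j\le t_r+\sum_{k_r<i\le M}d_i+d'.\tag{3}$$

*Proof:* An admissible plan has three properties.

(i) *Every task with a locked index is offloaded.* Tasks $k_{s'}$ and $k_{s''}$ are offloaded, so the one-climb policy offloads those between them. For a helper, $k_{s'}$ alone suffices.

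(ii) *We have $D_s\le t_{s+1}-t_s$ for all $s\le r$, except possibly $s=r$ at a terminal WD.* This is immediate when $\mathcal B_s$ is excluded. In the remaining cases, the argument for (i) shows that the whole segment stays at the edge. Hence $D_s=\sum_{k_s\le i<k_{s+1}}\tau_i^c$, which is the least value of $D_s$ in any plan. Since $\Pr[\mathcal B_s]<1$, some plan satisfies the inequality, and therefore this one does.

(iii) *We have $\sum_{i\le k_s}d_i\le t_s$ for some $s$, where $s\le r$ unless the WD is a helper.* The sum is at most $S_{k_s}$. Take $s=s'$ if $\mathcal C_{s'}$ is excluded, and $s=r+1$ otherwise.

Now use induction on $j$. By (i) and the definition of locking, every external input of task $k_s$ is in place by time $t_s$. For a locked index, this uses $\Phi_x(A_l)\le t_s$, from Lemma 3.2.

Unrolling (1) expresses an actual start time as a maximum over the external inputs and the WD's own raw data. By (ii) and (iii), this gives $\tilde S_{k_{r+1}}\le t_{r+1}$ for a non-terminal WD, and $\tilde S_{k_r}\le t_r$ for a non-helper. There is no waiting after task $k_r$, so (3) follows. ∎

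### C. The Algorithm and Its Guarantee

**Algorithm 1: Deadline rounding for (P1)**

1. Solve (P2). Set $m=K$ for a helper network and $m=K+1$ otherwise. Set $G=\lceil6/\varepsilon\rceil$.
2. Give each plan the residual cost $c=\beta^EE+\beta^T\big(\sum_{k_r<i\le M}d_i+d'\big)$.
3. For each $z\in\{1/G,\dots,(G-1)/G\}$, set $x=z/m$ and let each WD take an admissible plan of least residual cost.
4. Return the best of these solutions.

***Theorem 1:*** Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$. Its total ETC is at most $(1+\varepsilon)^2\rho_{K+1}\eta^*$. For a helper network, it is at most $(1+\varepsilon)^2\rho_K\eta^*$.

*Proof:* The running time follows from Proposition 3.1, since $\Phi_x$ is a root of a piecewise linear function.

Fix a WD and let $Q(z)=\min\{y:\Pr[c\le y]>z\}$. This function is nonnegative and nondecreasing, and $\int_0^1Q=\mathbb Ec$. By Table I, the inadmissible plans have probability at most $mx=z$. So some admissible plan has $c\le Q(z)$. By (3), which is not needed when $\beta^T=0$, the ETC of the WD is at most

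$$\frac mz\,\beta^T\mathbb ES_{k_r}+Q(z).\tag{4}$$

In the spirit of [8], draw $z$ uniformly from $[e^{-1/m},1)$. The density is $\rho_m$, and $\int_{e^{-1/m}}^1(m/z)\,dz=1$. The mean of (4) is therefore at most

$$\rho_m\big(\beta^T\mathbb ES_{k_r}+\mathbb Ec\big),$$

which is at most $\rho_m$ times the WD's cost in (P2).

Since $z\ge1/e$, rounding $z$ down to a multiple of $1/G$ increases (4) by a factor of at most $1+\varepsilon$. Summing over the WDs and applying Proposition 3.1 proves the theorem. ∎

## IV. Optimality of the Approximation Ratios

***Theorem 2:*** Fix $K\ge1$ and $\varepsilon>0$. By the Unique Games Theorem [12], it is NP-hard to approximate (P1) within $\rho_{K+1}-\varepsilon$. For helper networks, it is NP-hard to approximate (P1) within $\rho_K-\varepsilon$, even if all uplink and downlink channel gains are equal.

We prove a gap for a combinatorial problem and then realize that problem with WDs. Symbols introduced in this section are independent of those in Section III.

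### A. Switch Networks

An *$m$-switch network* is an acyclic digraph whose nodes are *relays* and *switches*. The predecessors of a switch are relays, divided into groups $\mathcal G_1,\dots,\mathcal G_m$. A switch also has positive integer delays $u_1,\dots,u_m$ and a price $c>0$.

A solution either *buys* each switch or assigns it a *mode* $i\in\{1,\dots,m\}$. In mode $i$, the arcs entering the switch from $\mathcal G_1\cup\dots\cup\mathcal G_i$ have length $u_i$. All other arcs have length zero. Thus a mode models a transmission that delays all inputs received before it.

The *time* of a node is the length of a longest path ending there. The cost of a solution is the largest time, called the makespan, plus the prices paid. Let $\mathrm{Opt}$ be the least cost and $c_{tot}$ the total price of all switches.

Write $\theta=me^{1/m}$, so that $\theta/(\theta-m)=\rho_m$. Constants in $O(\cdot)$ depend only on $m$.

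***Proposition 4.1:*** Fix $m\ge1$ and a small rational $\gamma>0$. For every sufficiently large fixed $N$, it is NP-hard to distinguish $m$-switch networks with

$$\mathrm{Opt}\le(\theta-m+O(\gamma))N\qquad\text{from those with}\qquad\mathrm{Opt}\ge(\theta-O(\gamma))N.$$

These networks have $c_{tot}\le\theta N$. Their largest delay $u_{\max}$ and their price ratio $c_{\max}/c_{\min}$ are bounded in terms of $m$ and $\gamma$ alone.

***Proposition 4.2:*** From such a network, each of the following instances of (P1) can be constructed in polynomial time.

(a) For $m\ge2$, an instance with $K=m-1$ and $\mathrm{Opt}\le2\eta^*\le\mathrm{Opt}+4$.

(b) A helper network with $K=m$, equal channel gains, and $\mathrm{Opt}\le2\eta^*\le\mathrm{Opt}+3\gamma c_{tot}+U$, where $U=3u_{\max}c_{\max}/(\gamma^2c_{\min})$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Since $U$ is bounded independently of $N$, we may take $N\ge\max(4,U)/\gamma$. Both constructions then have gap $(\theta-O(\gamma))/(\theta-m+O(\gamma))$, which tends to $\rho_m$ as $\gamma\to0$. Use $m=K+1$ in (a) and $m=K$ in (b). ∎

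It remains to prove Proposition 4.1. The layered arrangement of tests follows Svensson [9], who builds on [13]. Keeping the noise within the hard constraints is an idea used in [14]. The new elements are the multiple time scales and their analysis.

### B. Prices, Time Scales and Permutations

**Prices.** For an integer $\alpha$, the *types* are the integers $n$ with $m\alpha\le n\le n_1=\lfloor\theta\alpha\rfloor$. Set $c_{m\alpha}=m$, and $c_n=1/\alpha$ for the other types. Their sum is $C=n_1/\alpha\le\theta$, and

$$\sum_{n\le\alpha y}c_n\le\min(C,y)\quad\text{for all }y\ge0.\tag{5}$$

As $\alpha\to\infty$, we have $C\to\theta$ and $\sum_{m\alpha<n\le n_1}1/n\to1/m$. Fix $\alpha$ so large that

$$C\ge\theta-\gamma,\qquad\sum_nc_n\Big(1-\frac{m\alpha}n\Big)\le\theta-m-1+\gamma.\tag{6}$$

**Time scales.** Fix an integer $b\ge(n_1+2)/\gamma$ that is congruent to $1$ modulo every type. Fix an integer $\Omega\ge16m^2C^2b^m/\gamma^2$. For $1\le\omega\le\Omega$ and $1\le i\le m$, set

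$$s_{\omega,i}=b^{\omega m-i+1},\qquad\delta_{\omega,i}=\alpha s_{\omega,i}.$$

Let $\Lambda=\delta_{\Omega,1}$ be the largest of these lags.

A switch will compare times at $m$ different lags, and an irregular schedule could exploit that choice. The next lemma shows that it gains almost nothing on average over $\omega$.

***Lemma 4.1:*** Let $N\ge\Lambda$. Let $t:\mathbb Z\to[0,CN]$ be nondecreasing, and constant on $(-\infty,0]$ and on $[N,\infty)$. Write $\Delta_\delta(\ell)=(t(\ell)-t(\ell-\delta))/\delta$. Then

$$\frac1\Omega\sum_{\omega=1}^\Omega\sum_{\ell=1}^N\min\Big(C,\max_i\Delta_{\delta_{\omega,i}}(\ell)\Big)\le t(N)+\gamma N.$$

*Proof:* See Appendix C. ∎

**Permutations.** Let $[q]=\{0,\dots,q-1\}$. Given $n,\omega,i$, put $s=s_{\omega,i}$. Since $s\equiv1\pmod n$, the integers are partitioned into blocks

$$\{\xi_0+ks:0\le k<n\},\qquad\xi_0\equiv i\alpha\pmod n.$$

On each block contained in $[q]$, let $\pi_i=\pi_{n,\omega,i}$ replace $k$ by $(k+\alpha)\bmod n$. Let it fix the other points of $[q]$. Let $\mathcal Z_i$ consist of the points of these complete blocks with $k\ge n-\alpha$. Then $\pi_i$ is a permutation of $[q]$, and

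$$\pi_i(\xi)-\xi\le\alpha s-ns\,\mathbf 1\{\xi\in\mathcal Z_i\}.\tag{7}$$

Points of $\mathcal Z_i$ have residues in $[(i-1)\alpha,i\alpha)$ modulo $n$. Since $m\alpha\le n$, the sets $\mathcal Z_1,\dots,\mathcal Z_m$ are disjoint. The number of points in incomplete blocks is bounded independently of $q$. We can therefore fix $q\ge2$ so that, for all $n$ and $\omega$,

$$|\mathcal Z_1\cup\dots\cup\mathcal Z_m|/q\ge m\alpha/n-\gamma.\tag{8}$$

Finally, fix any integer $N\ge(q+\Lambda)/\gamma$.

### C. The Reduction

A *unique game* is a bipartite multigraph on $(\mathcal V,\mathcal W)$ with a permutation $\sigma_e$ of $R$ labels on each edge $e=(v,w)$. A labeling $\lambda$ satisfies $e$ if $\lambda(w)=\sigma_e(\lambda(v))$.

For $v\in\mathcal V$ and $y\in[q]^R$, let $\mathrm{Box}(v,y)$ be the set of pairs $(w,x)\in\mathcal W\times[q]^R$ such that, for some edge $e=(v,w)$,

$$|x_{\sigma_e(r)}-y_r|\le1\quad\text{for all labels }r.$$

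Let $\mu_v$ be the law of $(w,x)$ when $(v,w)$ is a uniform edge at $v$ and $x$ is uniform and independent.

***Lemma 4.2:*** For all $q\ge2$ and $\vartheta>0$, there is $D\ge2$ with the following property. For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish these two cases for $D$-regular unique games with $R$ labels.

- YES: some labeling violates at most a fraction $\zeta$ of the edges.
- NO: for every $\mathcal S\subseteq\mathcal W\times[q]^R$, at most a fraction $\vartheta$ of the pairs $(v,y)$ satisfy both $\mu_v(\mathcal S)\ge1/2$ and $\mathrm{Box}(v,y)\cap\mathcal S=\emptyset$.

*Proof:* See Appendix D. ∎

Apply the lemma with $\vartheta=\gamma/(2(N+1)(CN+1))$. Since $D$ does not depend on $\zeta$, we may then take $\zeta=\gamma D^{-2N-2}$.

The network has a relay $(w,x,\ell)$ for each $w\in\mathcal W$, $x\in[q]^R$ and layer $0\le\ell\le N$. There are arcs $(w,x,\ell-1)\to(w,x,\ell)$. For each $(v,y,n,\omega)$ and each $\Lambda<\ell\le N$, there is a switch with:

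- price $c_n/(\Omega|\mathcal V|q^R)$ and delays $u_i=ns_{\omega,i}$;
- groups $\mathcal G_i=\mathrm{Box}(v,\pi_iy)\times\{\ell-\delta_{\omega,i}\}$, where $\pi_i$ acts on each coordinate;
- successors $\mathrm{Box}(v,y)\times\{\ell\}$.

The network has polynomial size, and $c_{tot}=C(N-\Lambda)$. Also $u_{\max}=n_1b^{\Omega m}$ and $c_{\max}/c_{\min}\le m\alpha$, as Proposition 4.1 requires.

***Lemma 4.3:*** In the YES case, $\mathrm{Opt}\le(\theta-m+O(\gamma))N$.

*Proof:* Fix the labeling $\lambda$. Call $v\in\mathcal V$ *faulty* if it lies on a violated edge, and *tainted* if it is within distance $2N$ of a faulty vertex. At most a fraction $\zeta D\cdot D^{2N+1}=\gamma$ of $\mathcal V$ is tainted.

Give a switch mode $i$ if its $v$ is untainted and $y_{\lambda(v)}\in\mathcal Z_i$. Buy all other switches. By (6) and (8), the price paid is at most $(\theta-m-1+O(\gamma))N$.

Consider a path, which we may assume starts and ends at relays. It visits at most $N$ switches, and the vertices $v$ of consecutive switches are at distance at most two. If one of these vertices is faulty, all are tainted. All switches on the path are then bought, and its length is zero.

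Otherwise, use the potential

$$\phi(w,x,\ell)=(1+\gamma)\ell+x_{\lambda(w)}.$$

It increases along arcs between relays. Suppose the path crosses a switch from group $\mathcal G_{i'}$, and put $s=s_{\omega,i'}$ and $\xi=y_{\lambda(v)}$. All edges at $v$ are satisfied. By (7), the potential increases by at least

$$(1+\gamma)\alpha s+(\xi-1)-(\pi_{i'}(\xi)+1)\ \ge\ \gamma\alpha s-2+ns\,\mathbf 1\{\xi\in\mathcal Z_{i'}\}.$$

Since $s\ge b\ge(n+2)/\gamma$, we have $\gamma\alpha s-2\ge ns/b$. The increase is thus positive, and is at least $u_i$ for every $i>i'$. In mode $i'$, it is also at least $u_{i'}=ns$.

The increase therefore covers the length of the crossing in every case. Hence the makespan is at most $(1+\gamma)N+q\le(1+2\gamma)N$. ∎

***Lemma 4.4:*** In the NO case, $\mathrm{Opt}\ge(\theta-O(\gamma))N$.

*Proof:* Consider a solution with makespan $F$. By (6), we may assume $F\le CN$, so all times are integers in $[0,CN]$.

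For each layer $\ell$ and each integer $t\in[0,CN]$, take the set of $(w,x)$ whose relay in layer $\ell$ has time at most $t$. Take also the set for which that time is at least $t$. Call $(v,y)$ *bad* if its box misses one of these sets that has $\mu_v$-measure at least $1/2$. By a union bound, at most a fraction $\gamma$ of the pairs are bad.

Call a switch *good* if none of $(v,y),(v,\pi_1y),\dots,(v,\pi_my)$ is bad. The $\pi_i$ are permutations, so the other switches have total price at most $(m+1)\gamma CN$.

Let $t_v(\ell)$ be the smallest median, under $\mu_v$, of the relay times in layer $\ell$. It is nondecreasing in $\ell$ and at most $F$. Extend it by constants outside $[0,N]$.

A good switch has a successor of time at most $t_v(\ell)$. In each group $\mathcal G_i$, it has a predecessor of time at least $t_v(\ell-\delta_{\omega,i})$. If it is in mode $i$, it follows that

$$\frac{t_v(\ell)-t_v(\ell-\delta_{\omega,i})}{\delta_{\omega,i}}\ge\frac{u_i}{\delta_{\omega,i}}=\frac n\alpha.$$

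Sum over the types using (5), apply Lemma 4.1 to each $t_v$, and average over $v$. This shows that the good switches that are not bought have total price at most $F+\gamma N$. The cost of the solution is therefore at least

$$F+C(N-\Lambda)-(m+1)\gamma CN-(F+\gamma N)\ge(\theta-O(\gamma))N.\qquad∎$$

Lemmas 4.2–4.4 prove Proposition 4.1.

## V. Numerical Values of the Thresholds

Table II evaluates the constants of Theorems 1 and 2. They are worst-case ratios, and no simulation is involved.

**Table II. Approximation thresholds**

| Joint tasks per WD, $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| General networks, $\rho_{K+1}$ | 2.541 | 3.528 | 4.521 | 5.517 |
| Helper networks, $\rho_K$ | 1.582 | 2.541 | 3.528 | 4.521 |

Since $\rho_m=m+\frac12+O(1/m)$, each joint task adds about one to the best achievable ratio. In particular, no constant ratio is possible for unbounded $K$, unless P = NP. Letting supplying WDs value their own completion times has exactly the effect of one more joint task.

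## VI. Conclusions and Future Works

We have determined how well the total ETC can be approximated under acyclic inter-user dependency. With at most $K$ joint tasks per WD, the threshold is $\rho_{K+1}$ in general and $\rho_K$ for helper networks. The algorithmic bounds are unconditional, while their optimality rests on [12] and P ≠ NP.

The hard instances are deep networks whose costs come entirely from communication. Those for $\rho_{K+1}$ also have an uplink much faster than the downlink. If all channel gains are equal, our results place the threshold between $\rho_K$ and $\rho_{K+1}$, and we have not determined it. Networks of bounded depth, and networks in which WDs compete for bandwidth or server cores, are also left open.

## Appendix A: Proof of Proposition 3.1

Let $\eta_0$ be the ETC of executing everything locally at peak frequency and power. Let $t_{\max}$ be $\eta_0$ divided by the smallest positive time weight. Every WD is terminal or has a terminal descendant. So in any solution of cost at most $\eta_0$, all times $S_{i,j}$ are at most $t_{\max}$.

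Let $t_{\min}>0$ be a lower bound on all positive execution and transmission times, computed from the peak rates. Put $n_0=\sum_j(M_j+1)$ and $\varepsilon_0=\varepsilon/(2n_0+2)$. The grid consists of zero and the numbers $t_{\min}(1+\varepsilon_0)^k\le2t_{\max}$, for $k\ge0$. It has polynomial size.

Take a solution as in Lemma 3.1 with cost at most $\eta_0$. Round its local execution and upload times up to the grid, which does not increase energy. Then evaluate the start times in topological order, rounding each one up. Every time grows by a factor of at most $(1+\varepsilon_0)^{n_0+1}\le1+\varepsilon$. The result is a deterministic feasible solution of (P2), which proves the bound on its value.

The plans of a WD are the paths of a layered graph. A node in layer $i$ records $S_i$ and whether task $i$ is before, within or after the offloaded interval. An arc into layer $i$ records the durations that make up $d_i$ and carries their weighted energy. The last arc also carries $\beta^T(S_M+d')$.

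A random plan is then a unit flow. Each coupling in (2) is a transportation problem between the node flows of two layers, restricted to the pairs satisfying (2). Thus (P2) is a linear program of polynomial size, and path decomposition gives polynomially many plans.

In finite precision, irrational durations and energies are replaced by rational upper bounds of relative error $\varepsilon_0$. This only changes $\varepsilon$ by a constant factor. ∎

## Appendix B: Proof of Proposition 4.2

In both constructions, $W=\sigma^2=1$ and all workloads are zero. Each relay becomes a helper with one task and zero data sizes, fed by the relay's predecessors. Each switch becomes a WD with $m$ tasks. We add a terminal WD with one task, zero data sizes and $\beta^T=1/2$, fed by all other WDs. In the upper bounds, all WDs that are not switches execute at the edge.

**(a)** Set $P_0=P_{peak}=g=1$, so the downlink rate is one. Let $H$ be an integer at least $(1+c_{tot})(1+u_{tot})$, where $u_{tot}$ is the sum of all delays. A switch of price $c$ receives

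$$O_0=0,\qquad O_i=u_{i+1}\ \ (1\le i<m),\qquad O_m=H,\qquad\beta^T=\frac c{2H}.$$

For $1\le i<m$, group $\mathcal G_{i+1}$ feeds task $i$. Group $\mathcal G_1$ feeds an extra one-task helper with no raw data and output size $u_1$, and this helper feeds task 1. The switch thus has $m-1$ joint tasks.

Set $h=2^Z-1$, where $Z$ is the sum of all data sizes. This number has polynomial bit length. At peak power, all uploads together take at most one unit of time and one unit of energy.

*Lower bound.* Take any solution of (P1). If a switch has $a_m=1$, its final download gives it ETC at least $c/2$, and we buy it. Otherwise, let $i$ be its first local task.

- If $i=1$, downloading the extra helper's output delays $\mathcal G_1$ by $u_1$.
- If $i>1$, downloading $O_{i-1}$ delays $\mathcal G_1,\dots,\mathcal G_i$ by $u_i$.

In either case we assign mode $i$. By induction, each $A_j$ is at least the time of the corresponding node. Hence $2\eta^*\ge\mathrm{Opt}$.

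*Upper bound.* Take a solution of the switch network with makespan $F$. Offload all tasks of a bought switch, and exactly tasks $1,\dots,i-1$ of a switch in mode $i$. At peak power, all start times are at most $F+1$.

The terminal WD costs at most $(F+1)/2$, and the total energy is at most one. The time costs of the switches sum to at most half the price paid, plus $c_{tot}(F+1)/(2H)\le1/2$. Hence $2\eta^*\le\mathrm{Opt}+4$.

**(b)** Set $P_0=P_{peak}=P=\gamma c_{\min}/(2u_{\max})$ and $h=g=1/P$, so the peak rate is one. At power $yP$, with $0<y\le1$, the energy per bit is

$$\frac{yP}{\log_2(1+y)}\in\big[P\ln2,\ (1+y)P\ln2\big].$$

Each switch is a helper, and $\mathcal G_i$ feeds its task $i$. Set $O_i=u_i$ for $1\le i\le m$. Choose a rational $O_0$ with $c/2\le O_0P\ln2\le(1+\gamma)c/2$.

*Lower bound.* If $a_1=1$, uploading the raw data costs at least $c/2$, and we buy the switch. Otherwise, let $1,\dots,i$ be its maximal initial run of local tasks. The output of task $i$ is uploaded, which delays $\mathcal G_1,\dots,\mathcal G_i$ by at least $u_i$. Assigning mode $i$ gives $2\eta^*\ge\mathrm{Opt}$ as before.

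*Upper bound.* In mode $i$, execute exactly tasks $1,\dots,i$ locally and upload at peak power. This takes time $u_i$ and energy $Pu_i\le\gamma c/2$.

For a bought switch, offload everything, uploading at power $\gamma P$. This takes energy at most $(1+\gamma)^2c/2\le(1+3\gamma)c/2$, and time at most $O_0/\gamma\le U$. These raw-data uploads all start at time zero, so together they add at most $U$ to the makespan. Hence $2\eta^*\le\mathrm{Opt}+3\gamma c_{tot}+U$. ∎

## Appendix C: Proof of Lemma 4.1

We use an increment argument of the kind familiar from martingale convergence. Put $\Psi(\delta)=\sum_{\ell\in\mathbb Z}\sqrt{\Delta_\delta(\ell)}$. For $\delta\le N$, at most $2N$ slopes $\Delta_\delta(\ell)$ are nonzero, and they sum to $t(N)-t(0)\le CN$. Therefore $0\le\Psi(\delta)\le N\sqrt{2C}$.

Let $\delta=B\delta'$ with $B$ an integer. Then $y=\Delta_\delta(\ell)$ is the average of $x_k=\Delta_{\delta'}(\ell-k\delta')$ over $0\le k<B$. By concavity,

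$$\chi(\ell)=\sqrt y-\frac1B\sum_k\sqrt{x_k}\ge0,\qquad\sum_{\ell\in\mathbb Z}\chi(\ell)=\Psi(\delta)-\Psi(\delta').$$

In particular, $\Psi$ is nondecreasing along $\alpha b,\alpha b^2,\dots,\Lambda$. Expanding the square gives

$$\frac1B\sum_k(\sqrt{x_k}-\sqrt y)^2=2\sqrt y\,\chi(\ell).$$

Let $X=(\min(C,x_0)-y)^+$. If $X>0$, then $y<C$ and $X\le2\sqrt C(\sqrt{x_0}-\sqrt y)$. Thus $X^2\le8BC^{3/2}\chi(\ell)$ in all cases.

Fix $i$, and let $X_{\omega,i}(\ell)$ denote $X$ for $\delta=\delta_{\omega,1}$ and $\delta'=\delta_{\omega,i}$. Here $B\le b^m$. Different values of $\omega$ use disjoint ranges of lags, so the increments of $\Psi$ sum to at most $N\sqrt{2C}$. Hence

$$\sum_{\omega,\ell}X_{\omega,i}(\ell)^2\le16b^mC^2N.$$

By the Cauchy–Schwarz inequality and the choice of $\Omega$,

$$\frac1\Omega\sum_\omega\sum_{\ell=1}^NX_{\omega,i}(\ell)\le\frac{4Cb^{m/2}N}{\sqrt\Omega}\le\frac{\gamma N}m.$$

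Each summand in the lemma is at most $\Delta_{\delta_{\omega,1}}(\ell)+\sum_iX_{\omega,i}(\ell)$. For each $\omega$, the first term sums over $\ell$ to at most $t(N)$. The lemma follows. ∎

## Appendix D: Proof of Lemma 4.2

The *value* of a game is the largest fraction of edges that a labeling satisfies. We use two external results.

*Unique Games Theorem* [12, Theorem 1.1]. For all fixed $\zeta,\nu\in(0,1/2)$, there is a fixed number of labels for which it is NP-hard to distinguish unweighted bipartite unique games of value at least $1-\zeta$ from those of value at most $\nu$.

*A consequence of* [15, Theorem 3.1]. Let $\mathsf T$ be a symmetric Markov operator on $[q]$ whose nontrivial eigenvalues have absolute value below one. For every $\mu>0$, there are $\iota>0$ and $k$, independent of $R$, with the following property. If $f,g:[q]^R\to[0,1]$ have means at least $\mu$ and $\langle f,\mathsf T^{\otimes R}g\rangle=0$, then some coordinate $r$ has low-degree influence $I_r^{\le k}(f)\ge\iota$.

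These influences are convex in $f$. For $[0,1]$-valued $f$, they are at most one and sum to at most $k$.

**Bounded degree.** We apply the expander replacement of [16] on both sides. For each vertex, place a symmetric $D_0$-regular multigraph on the set of its incident edges, with nontrivial normalized eigenvalues at most $\nu$ in absolute value. Such graphs are constructible for all sizes, with $D_0\ge2$ depending only on $\nu$. This gives two random-walk operators on the edge set: $\mathsf A$ from the vertices of $\mathcal V$, and $\mathsf B$ from those of $\mathcal W$.

Each side of the new game is a copy of the old edge set. For every old edge $e$, every $\mathsf A$-neighbor $e'$ and every $\mathsf B$-neighbor $e''$, join $e'$ to $e''$ with permutation $\sigma_e$. The new game is regular of degree $D=D_0^2$. Copying labels shows that its value is at least the old value.

Conversely, let $F_r$ and $G_r$ be the indicators of label $r$ on the two new sides. The fraction of satisfied edges is

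$$\mathbb E_e\sum_r(\mathsf AF_r)(e)\,(\mathsf BG_{\sigma_e(r)})(e).$$

Replace $\mathsf A$, and then $\mathsf B$, by the average over all edges at the same old vertex. Since $\sum_r\|F_r\|_2^2=\sum_r\|G_r\|_2^2=1$, the Cauchy–Schwarz inequality shows that each replacement changes the expression by at most $\nu$. The result is the expected satisfied fraction of a random labeling of the old game. So an old value of at most $\nu$ becomes at most $3\nu$.

**Small value implies the NO property.** We use the standard decoding of [17]. Let $\mathsf T$ move from $\xi$ to each adjacent integer in $[q]$ with probability $1/3$, and otherwise stay at $\xi$. This operator is symmetric, irreducible and aperiodic. We may assume $\vartheta<1$. Take $\iota$ and $k$ for $\mu=\vartheta/2$.

Suppose that $\mathcal S$ violates the NO property. Define

$$f_w(x)=\mathbf 1\{(w,x)\in\mathcal S\},\qquad f_v(y)=\mathbb E_{e=(v,w)}f_w(y^e),$$

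where $y^e_{\sigma_e(r)}=y_r$. Let $g_v(y)$ indicate that $\mathrm{Box}(v,y)$ misses $\mathcal S$. Then $\mathbb Ef_v=\mu_v(\mathcal S)$, and the definition of a box gives $\langle f_v,\mathsf T^{\otimes R}g_v\rangle=0$.

For at least a fraction $\vartheta/2$ of the vertices $v$, we have $\mathbb Ef_v\ge1/2$ and $\mathbb Eg_v\ge\vartheta/2$. Label each such $v$ with a coordinate $r$ satisfying $I_r^{\le k}(f_v)\ge\iota$. By convexity, at least a fraction $\iota/2$ of its edges have $I^{\le k}_{\sigma_e(r)}(f_w)\ge\iota/2$.

Each $w$ has at most $2k/\iota$ coordinates with influence at least $\iota/2$. Label it with a uniform one of these, if there is any. The expected fraction of satisfied edges is at least $\vartheta\iota^2/(8k)$.

Choosing $\nu$ with $3\nu<\vartheta\iota^2/(8k)$ gives a contradiction. This choice, and hence $D$, depends only on $q$ and $\vartheta$. ∎
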